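\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2cm, includefoot]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hx}{\hat{x}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}
\numberwithin{thm}{section}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{Efficient recovery of a power-law signal from random linear measurements of its high-order spectra, with a matching low-degree lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generic signal $x\in\C^N$ is determined, up to symmetries, by $N+1$ generic linear measurements of its $q$-th order spectrum, $q\geq3$. We ask how many random measurements are needed to compute it. For every signal whose Fourier magnitudes are comparable to $(1+|j|)^{-\beta}$, with $\beta\geq0$ fixed and known, we give a polynomial-time algorithm that succeeds with high probability from $O(N^{\kappa}\log^{q+1}N)$ measurements, where
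$\kappa=\max\{1,\min\{\frac q2,\frac{q+1}2-4\beta,q-1-2q\beta\}\}$.
The measurement vectors may be Gaussian, or may themselves be spectra of complex Gaussian signals. When $\kappa>1$, we prove a lower bound with the same exponent for complex Gaussian measurements and uniformly random Fourier phases: from $N^{\kappa-\varepsilon}$ noiseless measurements, no polynomial of degree $N^{o(1)}$ estimates the spectrum asymptotically better than the zero estimator. In this sense, inverting the bispectrum of a white signal takes about $N^{3/2}$ measurements, and a nearly linear number suffices exactly when $\beta\geq1/6$.
\end{abstract}

\section{Introduction}
Let $\hx$ denote the discrete Fourier transform of $x\in\C^N$, and fix $q\geq3$. The \emph{$q$-th order spectrum} of $x$ is the array
\begin{equation}
M_q(x)[k]=\hx[k_1]\cdots\hx[k_q],\qquad k\in\cI:=\{k\in\Z_N^q: k_1+\cdots+k_q=0\}.
\end{equation}
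It has $N^{q-1}$ entries and is called the bispectrum if $q=3$ and the trispectrum if $q=4$. Circular shifts and multiplication by $q$-th roots of unity leave it unchanged. The signals obtained from $x$ by these operations form its \emph{orbit}.

Bendory, Edidin and Kreymer~\cite{BEK} studied the model
\begin{equation}\label{eq:model}
y=AM_q(x),\qquad A\in\C^{K\times N^{q-1}},
\end{equation}
and proved that $K=N+1$ generic measurements determine a generic orbit. Their proof gives no efficient way to find the orbit. In their experiments, with $N\le30$, non-convex least squares often found it with $K$ not much larger than $N$. This leaves open whether the compression is usable for large $N$. We show that the answer depends on the decay of the Fourier coefficients.

Put $\br j=1+\operatorname{dist}(j,N\Z)$. For fixed $\beta\geq0$ and $B>1$, let $\cX_\beta$ be the set of signals with
\begin{equation}\label{eq:class}
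B^{-1}\br j^{-\beta}\leq|\hx[j]|\leq B\br j^{-\beta},\qquad j\in\Z_N.
\end{equation}
The phases are unrestricted. Define
\begin{equation}\label{eq:kappa}
\gamma=q-1-2q\beta,\qquad
\kappa=\max\Big\{1,\ \min\Big\{\frac q2,\ \frac{q+1}{2}-4\beta,\ \gamma\Big\}\Big\},\qquad
\beta_*=\frac12-\frac1q.
\end{equation}
The conditions $\kappa>1$, $\gamma>1$ and $\beta<\beta_*$ are equivalent.

An array in $\C^\cI$ is \emph{symmetric} if permuting $k_1,\ldots,k_q$ does not change it. We write $a\cdot v=\sum_ka[k]v[k]$, and $\|\cdot\|$ is the Euclidean norm of an array. A random row $a$ is \emph{admissible} if, for a constant $C_0$,
\begin{equation}\label{eq:admissible}
\E|a\cdot v|^2=\|v\|^2,\qquad \E|a\cdot v|^4\leq C_0\|v\|^4\qquad\text{for all symmetric }v.
\end{equation}
Rows of independent standard Gaussians, real or complex, are admissible. So are the structured rows of Section~\ref{sec:applications}.

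\begin{thm}\label{thm:upper}
Fix $q,\beta,B,C_0$. There are a constant $C$ and an algorithm, depending only on these parameters, with the following property for all large $N$. Let $x\in\cX_\beta$, and let $A$ have $K\geq CN^\kappa\log^{q+1}N$ i.i.d.\ admissible rows. With probability at least $1-1/N$ over $A$, for every $\delta\in(0,1/2)$ the algorithm computes from $(A,y)$ a vector within distance $\delta$ of the orbit of $x$ in time $N^{O(1)}\log(1/\delta)$.
\end{thm}

Time counts arithmetic operations and evaluations of elementary functions. The algorithm needs neither an initial guess nor the power spectrum, and $K$ does not depend on $\delta$.

Our lower bound concerns polynomial estimators, a standard model for computational barriers in estimation~\cite{SW}. Since $x$ is determined only up to symmetries, the quantity to be estimated is $M_q(x)$.

\begin{thm}\label{thm:lower}
Fix $q,B$, $\beta<\beta_*$ and $0<\varepsilon\leq\kappa-1$, and let $N$ be large. Let $x$ have any fixed Fourier magnitudes satisfying~\eqref{eq:class}, and independent uniform Fourier phases. Let $A$ be an independent standard complex Gaussian matrix with $K\leq N^{\kappa-\varepsilon}$ rows. If the entries of $f$ are polynomials of degree at most $N^{\varepsilon/(q+6)}$ in $A,y$ and their conjugates, then
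\[
\E\|f(A,y)-M_q(x)\|^2\geq(1-N^{-\varepsilon/3})\,\|M_q(x)\|^2 .
\]
\end{thm}

Evaluating~\eqref{eq:kappa} gives the two cases that matter most in applications.

\begin{cor}
For the bispectrum and the trispectrum, respectively, the exponent in both theorems is
\[
\kappa=\begin{cases}3/2,&0\le\beta\leq1/12,\\ 2-6\beta,&1/12\leq\beta\leq1/6,\\ 1,&\beta\geq1/6,\end{cases}
\qquad\qquad
\kappa=\begin{cases}2,&0\le\beta\leq1/8,\\ 3-8\beta,&1/8\leq\beta\leq1/4,\\ 1,&\beta\geq1/4.\end{cases}
\]
\end{cor}

The exponent $1$ cannot be improved by any method, since $\cX_\beta$ contains an open subset of $\C^N$. The three terms of the minimum in~\eqref{eq:kappa} are the costs of three ways to begin the recovery. The first runs a power iteration over all frequencies. The second estimates products of four low-frequency coefficients by averaging over the other frequencies. It is strictly the cheapest only when $q\geq5$ and $\frac18<\beta<\frac{q-3}{4q-8}$. The third estimates the largest entries of the spectrum directly.

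Section~\ref{sec:motivation} discusses applications and earlier work, Section~\ref{sec:theory} contains the proofs, and Section~\ref{sec:future} lists what remains open.

\section{Motivation}\label{sec:motivation}

\subsection{Pulse characterization and compressed invariants}\label{sec:applications}
The model~\eqref{eq:model} was introduced with two applications in mind. In the first, an ultra-short pulse is inferred from the nonlinear speckle pattern that it produces at the end of a multi-mode fiber~\cite{Xiong}. In the formulation of~\cite{BEK}, every row of $A$ is the trispectrum of a filter. Suppose that $\hat h$ is a standard complex Gaussian vector and $a=M_q(h)/\sqrt{q!}$. Wick's formula gives the equality in~\eqref{eq:admissible}, and hypercontractivity gives the inequality with $C_0=9^q$. Theorem~\ref{thm:upper} therefore covers these rows, although each contains only $N$ independent random variables.

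In the second application, the method of moments for single-particle reconstruction~\cite{Kam} and multi-reference alignment~\cite{BBMZS,Perry}, one multiplies the invariants by a random matrix to save memory. For the cyclic model, our results show that mild spectral decay makes compression to nearly linear size efficiently reversible. For white signals, they are evidence that the same compression preserves the information but makes it computationally inaccessible.

\subsection{Earlier algorithms and barriers}
The uniqueness theorem of~\cite{BEK} has been generalized to other varieties and to structured measurements~\cite{BGMV,GGU}, without polynomial-time guarantees. Efficient inversion is known when the whole third moment is available~\cite{BBMZS,Perry,WW}, with error rates for flat and slowly decaying spectra in~\cite{DFZ}. It is also known when one may choose the observed entries, by frequency marching~\cite{BBMZS,MMSHM}. We are not aware of an earlier polynomial-time guarantee of exact recovery in~\eqref{eq:model} for a dense random $A$ with $K=o(N^{q-1})$.

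The closest computational result is due to Luo and Zhang~\cite{LZ}. They identify the exponent $q/2$ for Gaussian measurements of a tensor of bounded rank, with a low-degree lower bound for detection. A high-order spectrum is instead a sum of $N$ rank-one tensors, one for each shift. Low-degree bounds for estimation were introduced by Schramm and Wein~\cite{SW} and are now available for tensor decomposition~\cite{Wein}, for planted hypergraphs and for many models with additive Gaussian noise~\cite{FS,TWZ}. The model~\eqref{eq:model} has no additive noise, and we use a different argument.

Several ingredients come from elsewhere. Alternating denoising with back-projection is familiar in compressed sensing~\cite{MMB}, and the use of fresh measurements at each step follows the golfing scheme~\cite{Gross}. Contracting two copies of a noisy tensor is standard in tensor PCA~\cite{HSS}, and rank-one slices of the trispectrum are used in~\cite{ALS}. Our marching step adapts the self-correction of Blum, Luby and Rubinfeld~\cite{BLR}. The lower bound compares Gaussian measurements with randomly revealed entries, in the spirit of information percolation~\cite{PW}. It ends with multiscale power counting, as used for Feynman graphs~\cite{Riv}.

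\section{Theory}\label{sec:theory}
We deduce Theorems~\ref{thm:upper} and~\ref{thm:lower} from two more general results. Constants, including those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on $q,\beta,B,C_0$. Appendix~\ref{sec:appendix} states the standard facts (A1)--(A5) that we use.

\subsection{Main theoretical results}
A random array $Y$ has \emph{noise level $\tau$} if $\Var(g\cdot Y)\leq\tau^2\|g\|^2$ for every complex array $g$. If also $\E Y=u$, we call it a \emph{$\tau$-observation} of $u$. Its entries need not be independent.

\begin{thm}\label{thm:denoise}
There are constants $c_0,C>0$ such that the following holds for large $N$. Let $x\in\cX_\beta$, $u=M_q(x)$, and let $\tau\geq N^{-p}$ be known, with $p$ fixed. If $\beta<\beta_*$, assume also that $\tau^2\leq c_0N^{\gamma-\kappa}$. From $O_p(\log^2N)$ independent $\tau$-observations of $u$, one can compute in polynomial time a symmetric array $\tilde u$ such that, with probability at least $1-N^{-2}$,
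\[
\|\tilde u-u\|^2\leq C\tau^2N\log^{q-2}N .
\]
\end{thm}

The second result applies to any family of monomials. Here $\cI$ may be any finite set. Let $\chi:\cI\to\Z^N$, let $\varrho_k>0$ with $\sum_k\varrho_k^2=1$, and put $u[k]=\varrho_k\zeta^{\chi(k)}$, where the $N$ coordinates of $\zeta$ are independent and uniform on the unit circle. A \emph{sample} is a random index that equals $k$ with probability $\varrho_k^2$. Given integers $K,D\geq1$, put $m=2KD^3$, draw independent samples $k^1,\ldots,k^m,l^1,\ldots,l^m$, and define
\[
\cS=\Big\{\sum_{t\in I}\chi(k^t)-\sum_{t\in I'}\chi(l^t):\ I,I'\subset\{1,\ldots,m\},\ |I|+|I'|\leq D\Big\}.
\]

\begin{thm}\label{thm:compare}
Let $\eta\leq1/(100D^2)$, and let $e^1,\ldots,e^D$ be further independent samples. Suppose that
\begin{equation}\label{eq:rare}
\Pr\{\lambda\pm\chi(e^1)\pm\cdots\pm\chi(e^j)\in\cS\}\leq\eta^j
\end{equation}
for all $1\leq j\leq D$, all $\lambda\in\Z^N$ and every fixed choice of signs. Let $A$ be a standard complex Gaussian matrix with $K$ rows, independent of $\zeta$, and let $y=Au$. Then $\E\|f(A,y)-u\|^2\geq1-2\eta$ for every polynomial map $f$ of degree at most $D$ in $A,\bar A,y,\bar y$.
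\end{thm}

Informally, if a new entry is rarely a short product of sampled entries and their conjugates, then low-degree polynomials learn almost nothing from Gaussian measurements.

\subsection{Proof of Theorem~\ref{thm:denoise}}
The algorithm works in \emph{rounds}. A round evaluates polynomially many statistics, each on $O(\log N)$ fresh independent copies of the data, and takes medians. By (A1) and a union bound, we may assume that every median is within a constant number of standard deviations of its mean, conditionally on the earlier rounds. Symmetrizing the output does not increase its error.

\paragraph{Two arrays.}
Put $z_j=\br j^\beta\hx[j]$, extended periodically to $\Z$, and $r(k)=\prod_i\br{k_i}^{-\beta}$. We will estimate
\[
Z(k)=z_{k_1}\cdots z_{k_q}=u[k]/r(k),\qquad k\in\Z^q,\quad k_1+\cdots+k_q=0 .
\]
A $\tau$-observation $Y$ gives the unbiased estimate $X=Y/r$ of $Z$. From two independent such estimates, define
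\[
H(k)=\avg_c X(k_1,k_2,c)\overline{X'(k_3,k_4,c)},\qquad k\in\Z^4,\quad k_1+k_2=k_3+k_4 .
\]
The average is over the $N^{q-3}$ tuples $c\in\Z_N^{q-2}$ with sum $-k_1-k_2$. The mean of $H$ is
\[
Q(k)=z_{k_1}z_{k_2}\bar z_{k_3}\bar z_{k_4}\,\phi(k_1+k_2),\qquad \phi(k_1+k_2)=\avg_c\prod_i|z_{c_i}|^2 .
\]
Thus $Z$ and $Q$ both have the form $F(k)=\prod_{i=1}^nf_i(\ell_i(k))$ on a lattice, with $|f_i|\asymp1$. The linear forms $\ell_i$ are the coordinates, together with $k_1+k_2$ in the case of $Q$. We write $|k|=\max_i|\ell_i(k)|$.

Let $g$ be supported on $|k|\leq L$, where $1\leq L\lesssim N$. Then
\begin{align}
\Var(g\cdot X)&\lesssim\tau^2L^{2q\beta}\|g\|^2,\label{eq:varX}\\
\Var(g\cdot H)&\lesssim\omega_L^2\|g\|^2+\omega_L\big(\|g_{12}\|^2+\|g_{34}\|^2\big),\qquad
\omega_L:=\tau^2N^{\frac{q+1}2-\gamma}(L/N)^{4\beta},\label{eq:varH}
\end{align}
where $g_{12}(k_1,k_2)=\sum_{k_3,k_4}|g(k)|$ and $g_{34}$ is defined likewise. Indeed, reduction modulo $N$ is $O(1)$-to-one on the support, and $\br j\leq1+|j|$. This gives~\eqref{eq:varX}. For~\eqref{eq:varH}, write $g\cdot H=X^T\Gamma\overline{X'}$. The entries of $X$ and $X'$ that occur have noise level $\sigma$, with $\sigma^2\lesssim\tau^2L^{4\beta}N^{2(q-2)\beta}=\omega_LN^{(q-3)/2}$. By (A2), the variance is at most
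\[
\sigma^4\|\Gamma\|^2+\sigma^2\big(\|\Gamma\bar Z\|^2+\|\Gamma^TZ\|^2\big)
\lesssim N^{3-q}\big(\sigma^4\|g\|^2+\sigma^2\|g_{12}\|^2+\sigma^2\|g_{34}\|^2\big),
\]
which proves~\eqref{eq:varH}.

Put $Z_3(k_1,k_2,k_3)=Z(k_1,k_2,k_3,0,\ldots,0)$. We will use the identities
\begin{gather}
R(a,b):=\frac{z_az_b}{z_{a+b}z_0}=\frac{Z_3(a,b,-a-b)}{Z_3(a+b,0,-a-b)}=\frac{Q(a,b,a+b,0)}{Q(a+b,0,a+b,0)},\label{eq:ratio}\\
z_{j_1}\cdots z_{j_t}=z_{j_1+\cdots+j_t}\,z_0^{t-1}\prod_{i=2}^tR(j_1+\cdots+j_{i-1},j_i).\label{eq:telescope}
\end{gather}

\paragraph{Self-correction.}
Errors accumulate in ordinary frequency marching. The next two lemmas remove their first-order effect.

\begin{lem}\label{lem:linear}
Suppose that $|F|\asymp1$ and that $F(k)=\prod_{i=1}^tF(k^{(i)})^{s_i}$ always holds, where $t=O(1)$, $s_i=\pm1$, and the indices $k^{(i)}$ are random with a known joint law of polynomial-size support. Let $W$ be an unbiased estimate of $F$ such that $\Var(g\cdot W)\lesssim\nu^2$ whenever $|g|$ is bounded by the probability mass function of some $k^{(i)}$.

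If all possible factors are known within a sufficiently small $\delta$, one round estimates $F(k)$ within $O(\delta^2+\nu)$. If the first factor is unknown and $s_1=1$, one round estimates $F(k)$ within $O(\delta+\nu)$.
\end{lem}
\begin{proof}
Let $\Phi(v)=\prod_iv_i^{s_i}$, and let $\tilde v_i$ be the current estimate of $F(k^{(i)})$. Average
\[
\Phi(\tilde v)+\sum_i\partial_i\Phi(\tilde v)\big(W(k^{(i)})-\tilde v_i\big)
\]
over the law of the indices. The first two derivatives of $\Phi$ are bounded near the true values. So the bias is $O(\delta^2)$ by Taylor's theorem, and the standard deviation is $O(\nu)$. In the second case, average $W(k^{(1)})\prod_{i\geq2}\tilde v_i^{s_i}$ instead.
\end{proof}

\begin{lem}\label{lem:march}
(a) Let $\nu_L$ be known and nondecreasing for $1\leq L\leq qN$. Assume that $\nu_L^2\geq\tau^2L^{1-\gamma}$ if $F=Z$, and that $\nu_L^2\geq\omega_L/L$ if $F=Q$. Then $O(\log N)$ rounds give an estimate of $F$ whose error on $|k|\leq L$ is $O(\nu_L)$, for all such $L$.

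(b) There is a constant $\epsilon_0>0$ with the following property. If all values of $Z$ are known within $\epsilon_0$, and $\nu:=\tau N^{(1-\gamma)/2}\leq\epsilon_0$, then $O(\log(1/\nu))$ rounds reduce all errors to $O(\nu)$.
\end{lem}
\begin{proof}
For each $j$ there is a point $p_j$ in the real span of the lattice with $\ell_j(p_j)=1$ and $|\ell_i(p_j)|\leq1/2$ for $i\neq j$. For $Z$, let the other coordinates equal $-1/(q-1)$. For $Q$, use $(1,-\frac12,\frac14,\frac14)$, its images under the symmetries of $k_1+k_2=k_3+k_4$, and $(\frac12,\frac12,\frac12,\frac12)$.

Let $L\geq L_0$, a large constant, and let $|k|\leq L':=(1+\frac1{4n})L$. Choose independent $h_1,\ldots,h_n$, with $h_j$ uniform among the lattice points of $\ker\ell_j$ that satisfy
\[
\big|h_j-\tfrac1n(\ell_j(k)p_j-k)\big|\leq L/(4n^2).
\]
The center of this ball lies in $\ker\ell_j$. For $J\subset\{1,\ldots,n\}$, put $k_J=k+\sum_{j\in J}h_j$. Adding $i$ to $J$ does not change $\ell_i(k_J)$, and therefore
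\begin{equation}\label{eq:cube}
F(k)=\prod_{J\neq\emptyset}F(k_J)^{(-1)^{|J|+1}}.
\end{equation}
The point $k_J$ is within $L/(4n)$ of $(1-\frac{|J|}n)k+\frac1n\sum_{j\in J}\ell_j(k)p_j$. Hence, if $J$ contains an element other than $i$,
\begin{equation}\label{eq:inward}
|\ell_i(k_J)|\leq\big(1-\tfrac1{2n}\big)L'+\tfrac L{4n}\leq L .
\end{equation}

Let $J\neq\emptyset$. For $Z$, each kernel has rank $q-2$, so $k_J$ has point probabilities $O(L^{2-q})$. By~\eqref{eq:varX}, the variance in Lemma~\ref{lem:linear} is $O(\tau^2L^{1-\gamma})$. For $Q$, each kernel has rank two, so $k_J$ has point probabilities $O(L^{-2})$. Fixing its first two or its last two coordinates leaves $O(L)$ points, so these marginals have point probabilities $O(1/L)$. By~\eqref{eq:varH}, the variance is $O(\omega_L^2/L^2+\omega_L/L)$. In both cases it is $O(\nu_L^2)$, provided that $\nu_L\leq1$.

Suppose that $F$ is known within $\delta$ on $|k|\leq L$, where $\delta$ and $\nu_L$ are small. First treat the points $|k|\leq L'$ at which only one form, say $\ell_i$, exceeds $L$ in modulus. By~\eqref{eq:inward}, the only unknown factor in~\eqref{eq:cube} is that of $J=\{i\}$. One round gives error $O(\delta+\nu_L)$ at these points. Now all factors are known for every $|k|\leq L'$, and a second round gives error at most $C_1(\delta^2+\nu_L)$ for a constant $C_1$.

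For (a), estimate $F$ directly on $|k|\leq L_0$, with error $O(\nu_1)$, and repeat this extension. Take $C_1$ large. While $\nu_L$ is below a small constant, induction bounds the error on $|k|\leq L'$ by $2C_1\nu_L$. For each $k$, keep the estimate from the first completed band containing it. Once $\nu_L$ exceeds that constant, estimate all remaining values by zero, which has error $O(1)=O(\nu_L)$. For (b), repeat the second round with $L=qN$. Each repetition replaces $\delta$ by at most $\delta/2+O(\nu)$.
\end{proof}

\paragraph{The range $\beta<\beta_*$.}
Order $k\in\cI$ so that $\br{k_1}\geq\cdots\geq\br{k_q}$. Lift $k_2,\ldots,k_q$ to integers of least modulus, and lift $k_1$ to minus their sum. Then
\begin{equation}\label{eq:order}
|k|\leq q\br{k_2},\qquad r(k)^2\asymp\br{k_2}^{-4\beta}\prod_{i\geq3}\br{k_i}^{-2\beta}.
\end{equation}
This holds for all $\beta$. In the present range it gives $\|r\|^2\lesssim\sum_{L\leq N}L^{\gamma-1}\lesssim N^\gamma$.

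It suffices to estimate every $Z(k)$ within $O(\sqrt{c_0})$, with a constant independent of $c_0$. Indeed, $\tau^2N^{1-\gamma}\leq c_0$, so for small $c_0$ Lemma~\ref{lem:march}(b) then gives $\|\tilde u-u\|^2\lesssim\tau^2N^{1-\gamma}\|r\|^2\lesssim\tau^2N$. There are three cases.

\smallskip\noindent\emph{Case 1: $\kappa=\gamma$.} Here $\tau^2\leq c_0$ and $\gamma>1$. Apply Lemma~\ref{lem:march}(a) to $Z$ with $\nu_L=\sqrt{c_0}$.

\smallskip\noindent\emph{Case 2: $\kappa=\frac{q+1}2-4\beta$.} The inequality $\kappa\leq\gamma$ forces $\beta<1/4$, so $\omega_L\leq c_0L^{4\beta}\leq c_0L$. Apply Lemma~\ref{lem:march}(a) to $Q$ with $\nu_L=\sqrt{c_0}$. By~\eqref{eq:ratio} and~\eqref{eq:telescope}, this gives every $Z(k)/z_0^q$ within $O(\sqrt{c_0})$. Divide $X(k)$ by this estimate and average over $\cI$. The result estimates $z_0^q$ with bias $O(\sqrt{c_0})$ and variance $O(\tau^2N^{-\gamma})=O(c_0)$.

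\smallskip\noindent\emph{Case 3: $\kappa=q/2$.} We first find the phases. Fix $s\in\Z_N$ and define the $N\times N$ matrix
\[
\mathsf H[a,b]=N^{-1}H(a,b-s,a-s,b).
\]
On this slice $\|g_{12}\|=\|g_{34}\|=\|g\|$, and $\omega_N\leq c_0\sqrt N$. So $\mathsf H$ has noise level $O(\sqrt{c_0/N})$. Its mean is $VPV^*$, where $V$ is diagonal, $V_{aa}$ is the phase of $z_a\bar z_{a-s}$, and $P$ has positive entries of order $1/N$. The Perron eigenvalue $\mu$ of $P$ satisfies $\mu\asymp1$, and the entries of its Perron vector are comparable. Thus the row sums of $P^t$ are of order $\mu^t$, and the entries of $P^t=P^{t-1}P$ are of order $\mu^t/N$, uniformly in $t\geq1$.

Take $T=\lceil2\log_2N\rceil$ independent copies and form
\begin{equation}\label{eq:chain}
(\mathsf H_1\cdots\mathsf H_T)[a,b].
\end{equation}
Its mean has phase $V_{aa}\overline{V_{bb}}$ and modulus of order $\mu^T/N$. Expand every factor as mean plus noise. A term with $n\geq1$ noise factors has $n+1$ gaps before, between and after them, each filled by a power of the mean. Suppose that $h$ of these gaps are nonempty. By (A2), the second moment of the term is at most $(Cc_0/N)^n$ times the product of the squared norms of the gaps. An inner gap of length $t$ contributes $N$ if $t=0$ and $O(\mu^{2t})$ otherwise. An end gap is a single row or column and contributes $1/N$ times as much. Relative to the squared mean, the second moment is therefore at most $(Cc_0)^nN^{1-h}$.

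The case $h=0$ occurs only for $n=T$. For $h\geq1$ there are at most $\binom{n+1}hT^{h-1}$ terms. The terms are orthogonal and $T\leq N$, so the relative variance of~\eqref{eq:chain} is at most
\[
N(Cc_0)^T+\sum_{n\geq1}2^{n+1}(Cc_0)^n=O(c_0).
\]
One round, which here uses $O(\log^2N)$ observations, gives $V_{aa}\overline{V_{bb}}$ within $O(\sqrt{c_0})$ for all $a,b,s$. For $b=s$ this is the phase of $1/R(a-s,s)$. By~\eqref{eq:telescope}, we obtain the phase of every $Z(k)/z_0^q$. Averaging as in Case 2 then gives the phase of $z_0^q$, and hence of every $Z(k)$.

It remains to find the magnitudes. Remove the estimated phases from $X$ and average over $k_1=j$. By~\eqref{eq:varX}, this gives estimates $\tilde b_j$ of $b_j=\avg_{k:k_1=j}|Z(k)|$ within $O(\sqrt{c_0})$. Minimize
\[
\Psi(\theta)=\frac1q\avg_{k\in\cI}e^{\theta_{k_1}+\cdots+\theta_{k_q}}-\avg_j\tilde b_j\theta_j,\qquad \theta\in[-\log B,\log B]^N.
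\]
Since $q\geq3$, the coordinates of a uniform $k\in\cI$ are pairwise independent, and so
\begin{equation}\label{eq:pairwise}
\avg_{k\in\cI}|\theta_{k_1}+\cdots+\theta_{k_q}|^2=q\avg_j|\theta_j|^2+q(q-1)\big|\avg_j\theta_j\big|^2 .
\end{equation}
Thus $\Psi$ is smooth and strongly convex, with constants of order one, in the norm $(\avg_j\theta_j^2)^{1/2}$. Its gradient at $\theta=\log|z|$, for the corresponding inner product, is $b-\tilde b$. Projected gradient descent therefore finds $\log|z|$ within $O(\sqrt{c_0})$ in this norm. Substitute the result in the right side of
\[
|z_j|=b_j\Big/\avg_{k:k_1=j}|z_{k_2}\cdots z_{k_q}|.
\]
Each of $k_2,\ldots,k_q$ is uniform given $k_1$, so every $|z_j|$ is obtained within $O(\sqrt{c_0})$. This completes Case 3.

\paragraph{The range $\beta\geq\beta_*$.}
With the ordering of~\eqref{eq:order}, we show that
\begin{equation}\label{eq:entrywise}
|\tilde u[k]-u[k]|^2\lesssim\tau^2\prod_{i\geq3}\br{k_i}^{-1}.
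\end{equation}
Summing over $k_2,\ldots,k_q$ then proves the theorem.

Suppose first that $\beta\leq1/2$. Since $\gamma\leq1$, Lemma~\ref{lem:march}(a) applies to $Z$ with $\nu_L=\tau L^{(1-\gamma)/2}$. The squared error in $u[k]$ is at most a constant times
\[
\tau^2\br{k_2}^{1-\gamma}r(k)^2\asymp\tau^2\prod_{i\geq3}\big(\br{k_2}^{2\beta-1}\br{k_i}^{-2\beta}\big)\leq\tau^2\prod_{i\geq3}\br{k_i}^{-1}.
\]

Now let $\beta>1/2$. For a zero-sum integer triple $k$ with entries $O(N)$, put
\[
\nu(k)=\tau\,(1+\max_i|k_i|)^{2\beta}(1+\min_i|k_i|)^{\beta-1/2}.
\]
We claim that $Z_3(k)$ can be estimated within $O(\nu(k))$. We may assume that $\nu(k)$ is small, since otherwise zero suffices. Let $s=\min_i|k_i|$. If $s\leq1$, use $X$ directly. Otherwise, up to order and a common sign, $k$ is the first row of
\[
\begin{pmatrix}s&b&-b-s\\ -\alpha&-b-\alpha'&b+\alpha+\alpha'\\ \alpha-s&\alpha'&s-\alpha-\alpha'\end{pmatrix},
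\]
where $\alpha,\alpha'$ are independent uniform integers in $[s/4,s/2]$. All rows and columns sum to zero, and the product of $Z_3$ over the rows equals its product over the columns. This expresses $Z_3(k)$ through five other triples. Each has an entry of modulus at most $s/2$, has no entry larger in modulus than $\max_i|k_i|$, and has point probabilities $O(1/s)$. The corresponding weights satisfy $r\gtrsim(\max_i|k_i|)^{-2\beta}s^{-\beta}$, so Lemma~\ref{lem:linear} applies with $\nu=\nu(k)$. Moreover, the five triples have $\nu\leq\nu(k)$. The recursion $\delta\mapsto C_1(\delta^2+\nu)$ proves the claim by induction, with one round for each dyadic range of $s$.

Finally, by~\eqref{eq:ratio} and~\eqref{eq:telescope}, $Z(k)$ equals $Z_3(k_1,k_2,k_3+\cdots+k_q)$ times $O(1)$ factors $Z_3^{\pm1}$ whose arguments are $O(\br{k_3})$. We obtain it within $O(\tau\br{k_2}^{2\beta}\br{k_3}^{\beta-1/2})$, again using zero if this bound is not small. Together with~\eqref{eq:order} and $2\beta>1$, this gives~\eqref{eq:entrywise}. \qed

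\subsection{Proof of Theorem~\ref{thm:upper}}
Let $u=M_q(x)$, and suppose that we have a symmetric $\tilde u$ with $\|\tilde u-u\|^2\leq E$. From $m$ unused rows $a_i$, form
\begin{equation}\label{eq:backproject}
Y=\tilde u+\frac1m\sum_{i=1}^m(y_i-a_i\cdot\tilde u)\operatorname{Sym}\bar a_i,
\end{equation}
where $\operatorname{Sym}$ is the orthogonal projection onto symmetric arrays. Polarizing the equality in~\eqref{eq:admissible} gives $\E Y=u$. The Cauchy--Schwarz inequality and the fourth-moment bound show that $Y$ is a $\tau$-observation with $\tau^2=C_0E/m$.

Start with $\tilde u=0$ and $E=B^{2q}\|r\|^2$, and take $m=\lceil CN^\kappa\log^{q-2}N\rceil$ with $C$ large. If $\beta<\beta_*$, then $E\lesssim N^\gamma$, so the hypothesis of Theorem~\ref{thm:denoise} holds. That theorem halves $E$ using $O(m\log^2N)$ rows. For any fixed $p$, after $O(\log N)$ repetitions every $Z(k)$ is known within $N^{-p}$. This uses $O(N^\kappa\log^{q+1}N)$ rows.

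We now pass to the signal, using
\[
z_0^q=Z(0),\qquad (z_1/z_0)^N=\prod_{j=0}^{N-1}R(j,1),\qquad z_{j+1}=z_j\,(z_1/z_0)/R(j,1).
\]
The choices of the two roots correspond exactly to the symmetries. By~\eqref{eq:ratio}, we obtain a signal $x^0$ such that some member of the orbit has Fourier coefficients $\hx^0[j]e^{\theta^*_j}$, with $\|\theta^*\|\lesssim N^{2-p}$.

A single further batch gives arbitrary precision. For $\theta\in\C^N$, put $u(\theta)[k]=M_q(x^0)[k]e^{\theta_{k_1}+\cdots+\theta_{k_q}}$, and let $J=u'(0)$. By~\eqref{eq:pairwise}, the least singular value of $J$ is at least $N^{-O(1)}$. Let $b\in\C^N$ represent the restriction of an admissible row to the range of $J$, in an orthonormal basis. Since $\E\|b\|^2=N$, the Markov and Cauchy--Schwarz inequalities give
\[
\E\big(|b\cdot v|^2\,\mathbf 1\{\|b\|^2\leq4C_0N\}\big)\geq\tfrac12\|v\|^2 .
\]
Let $A'$ consist of $\lceil CN\log N\rceil$ unused rows, with measurements $y'$. By (A5), applied to the truncated rows, $A'J$ has least singular value at least $N^{-O(1)}$. By Markov's inequality, $A'$ has operator norm at most $N^{O(1)}$ on symmetric arrays. Each statement fails with probability at most $N^{-2}$.

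The map $\theta\mapsto\theta+(A'J)^\dagger(y'-A'u(\theta))$ fixes $\theta^*$. Its derivative $(A'J)^\dagger A'(J-u'(\theta))$ has operator norm at most $N^{O(1)}\|\theta\|$ on the unit ball, with an exponent independent of $p$. For $p$ large, this is at most $1/2$ on the ball of radius $\|\theta^*\|$ about $\theta^*$. Starting from $\theta=0$, every iteration at least halves the error. The total probability of failure is $O(N^{-2}\log N)\leq1/N$. \qed

\subsection{Proof of Theorem~\ref{thm:compare}}
Put $G_{ik}=A_{ik}\zeta^{\chi(k)}$. Then $G$ is a standard complex Gaussian matrix independent of $\zeta$, and $y=G\varrho$. Regard $A_{ik},\bar A_{ik},y_i,\bar y_i$ as independent formal variables, and assign them the \emph{charges} $-\chi(k),\chi(k),0,0$. Charges add under multiplication. If every monomial of a scalar polynomial $f$ has charge $\lambda$, then $f(A,y)=\zeta^\lambda f(G,y)$. Define
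\[
[f]=\E f(G,G\varrho),\qquad \cT_nf=[\nabla^nf],\qquad \|f\|_*^2=\sum_{n\geq0}\frac{\|\cT_nf\|^2}{n!},\qquad \pi(\lambda)=\Pr\{\lambda\in\cS\},
\]
where $\nabla$ collects the partial derivatives in all formal variables.

\paragraph{Step 1: an unbiased estimate from samples.}
We show that if $f$ has charge $\lambda$ and degree at most $D$, then
\begin{equation}\label{eq:key}
|[f]|^2\leq\pi(\lambda)\sum_{n\geq0}\frac{\|\cT_nf\|^2}{D^n\,n!}.
\end{equation}
Let $\Delta=\sum_{i,k}\partial_{A_{ik}}\partial_{\bar A_{ik}}+\sum_i\partial_{y_i}\partial_{\bar y_i}$, $L_k=\sum_i\partial_{y_i}\partial_{\bar A_{ik}}$ and $L'_k=\sum_i\partial_{\bar y_i}\partial_{A_{ik}}$. Consider the polynomial
\[
\Phi(v,v')=\exp\Big(\Delta+\sum_k(v_kL_k+v'_kL'_k)\Big)f\,\Big|_{0},
\]
of degree at most $D/2$. Wick's formula gives $\Phi(\varrho,\varrho)=[f]$. It also shows that each $j$-th derivative of $\Phi$ at this point is a sum of $K^j$ entries of $\cT_{2j}f$. Different ordered derivatives use disjoint sets of entries, so
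\[
\|\nabla^j\Phi(\varrho,\varrho)\|^2\leq K^j\|\cT_{2j}f\|^2 .
\]
The operators $\Delta,L_k,L'_k$ change the charge by $0,-\chi(k),\chi(k)$. A monomial $\prod_kv_k^{a_k}(v'_k)^{b_k}$ can therefore occur in $\Phi$ only if $\sum_k(a_k-b_k)\chi(k)=\lambda$.

Using the samples that define $\cS$, put $\xi_t=(\delta_{k^t}/\varrho_{k^t},\delta_{l^t}/\varrho_{l^t})$, where $\delta_k$ is a coordinate vector. The $\xi_t$ are independent, with mean $(\varrho,\varrho)$ and noise level $1$. Let $\tilde\Phi$ be the polar form (A4) of $\Phi$, evaluated at $\xi_1,\ldots,\xi_m$. Its expansion at $0$ shows that $\tilde\Phi=0$ unless $\lambda\in\cS$. Its expansion at $(\varrho,\varrho)$ and (A2) show that $\E\tilde\Phi=[f]$ and
\[
\E|\tilde\Phi|^2\leq\sum_{j\leq D/2}\frac{K^j\|\cT_{2j}f\|^2}{j!\,m(m-1)\cdots(m-j+1)}\leq\sum_j\frac{\|\cT_{2j}f\|^2}{D^{2j}(2j)!}.
\]
The last step uses $m-j\geq KD^3$ and $(2j)!/j!\leq D^j$. The Cauchy--Schwarz inequality now gives~\eqref{eq:key}.

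\paragraph{Step 2: comparison of norms.}
The relation $y=G\varrho$ could make $\E|f|^2$ much smaller than $\|f\|_*^2$. We show that this does not happen if $f$ has a single charge and degree at most $D$:
\begin{equation}\label{eq:norms}
\|f\|_*^2\leq2\,\E|f|^2 .
\end{equation}
Work in the Euclidean space with one coordinate for each formal variable. Let $\Pi$ be the orthogonal projection onto the span of the $2K$ unit vectors $\sum_k\varrho_k\delta_{A_{ik}}$ and $\sum_k\varrho_k\delta_{\bar A_{ik}}$. Let $U$ be the unitary map that exchanges these vectors with $\delta_{y_i}$ and $\delta_{\bar y_i}$, respectively, and fixes the orthogonal complement of all of them. By the chain rule, the gradient of $f(G,G\varrho)$ in $(G,\bar G)$ is $\Lambda\nabla f$, where $\Lambda=U+(I-U)\Pi$. By (A3),
\[
\E|f|^2=\sum_n\frac{\|\Lambda^{\otimes n}\cT_nf\|^2}{n!}.
\]
The operator $(I-U)\Pi$ has norm $\sqrt2$, and $\cT_nf$ is a symmetric tensor. Expanding $\Lambda^{\otimes n}$ about $U^{\otimes n}$ and using $\binom nj\leq D^j$, we get
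\begin{equation}\label{eq:perturb}
\big|(\E|f|^2)^{1/2}-\|f\|_*\big|\leq\sum_{j=1}^D(\sqrt2D)^j\Big(\sum_{n\geq j}\frac{\|(\Pi^{\otimes j}\otimes I)\cT_nf\|^2}{n!}\Big)^{1/2}.
\end{equation}
In the natural orthonormal basis, a coordinate of $(\Pi^{\otimes j}\otimes I)\cT_nf$ has the form
\[
\sum_{e^1,\ldots,e^j\in\cI}\varrho_{e^1}\cdots\varrho_{e^j}\,[f_{e^1,\ldots,e^j}],
\]
where $f_{e^1,\ldots,e^j}$ is an $n$-th partial derivative of $f$. Its charge is $\lambda'\pm\chi(e^1)\pm\cdots\pm\chi(e^j)$, where $\lambda'$ and the signs depend only on the coordinate. Apply~\eqref{eq:key} to each derivative, then the Cauchy--Schwarz inequality, and then~\eqref{eq:rare}. Summing over coordinates gives
\[
\|(\Pi^{\otimes j}\otimes I)\cT_nf\|^2\leq\eta^j\sum_{p\geq0}\frac{\|\cT_{n+p}f\|^2}{D^p\,p!}.
\]
The inner sum in~\eqref{eq:perturb} is thus at most $\eta^j\sum_{s\leq D}(1+1/D)^s\|\cT_sf\|^2/s!\leq e\,\eta^j\|f\|_*^2$. Since $\sqrt{2\eta}\,D\leq\sqrt2/10$, the right side of~\eqref{eq:perturb} is at most $0.28\|f\|_*$. This proves~\eqref{eq:norms}.

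\paragraph{Step 3: conclusion.}
Split an arbitrary scalar polynomial of degree at most $D$ by charge, $f=\sum_\lambda f_\lambda$. Averaging over $\zeta$ shows that the summands are orthogonal and that $\E(f\zeta^{-\lambda})=[f_\lambda]$. By~\eqref{eq:key} and~\eqref{eq:norms}, $|\E(f\zeta^{-\lambda})|^2\leq2\pi(\lambda)\E|f|^2$. Consequently,
\[
\E|f-u[k]|^2\geq\varrho_k^2\big(1-2\pi(\chi(k))\big).
\]
Apply this to each coordinate of the estimator, sum over $k$, and use~\eqref{eq:rare} with $j=1$ and $\lambda=0$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We apply Theorem~\ref{thm:compare} to $M_q(x)/\|M_q(x)\|$, with $\chi(k)=\delta_{k_1}+\cdots+\delta_{k_q}$. The norm is deterministic, and $\|M_q(x)\|^2\gtrsim N^\gamma$ by~\eqref{eq:class}. Hence
\begin{equation}\label{eq:weights}
\varrho_k^2\lesssim N^{-\gamma}\prod_i\br{k_i}^{-2\beta}.
\end{equation}
Given signs $s_i$, we say that $e^1,\ldots,e^t$ form a \emph{minimal relation} if $\sum_is_i\chi(e^i)=0$ and no proper nonempty subsum vanishes. All three exponents in~\eqref{eq:kappa} appear when these relations are counted.

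\begin{lem}\label{lem:count}
Let $\beta<\beta_*$. For any fixed signs, $t$ independent samples form a minimal relation with probability at most $N\big(C(t\log N)^{q/2}N^{-\kappa}\big)^t$.
\end{lem}
\begin{proof}
In a relation, half of the signs are positive. The $qt/2$ coordinates of the positive samples can be matched to those of the negative samples so that matched frequencies are equal. There are $(qt/2)!$ possible matchings. Each defines a bipartite $q$-regular multigraph on the $t$ samples. Its edges carry labels in $\Z_N$, which sum to zero at each vertex.

For a minimal relation, at least $\min(q,4)$ edges leave every proper nonempty vertex set $W$. To see this, give each leaving edge the sign of its endpoint in $W$. These signs sum to a multiple of $q$, and the signed labels sum to zero. If fewer than $\min(q,4)$ edges leave, there are either none, or two with opposite signs and equal labels. Either way the subsum over $W$ vanishes. We may therefore restrict to graphs with this cut property. In particular, they are connected.

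Fix such a graph. Give a label $a$ the scale $\lfloor\log_2\br a\rfloor$, and fix the scales of all edges. There are at most $(C\log N)^{qt/2}$ choices. Choose a spanning tree greedily, taking edges in decreasing order of scale. The labels outside the tree determine those on it. An edge of scale $j$ has $O(2^j)$ labels and, by~\eqref{eq:weights}, contributes a weight of at most $2^{-4\beta j}$.

Let $\Gamma_j$ be the spanning subgraph of edges of scale at least $j$. The tree restricts to a spanning tree of each component of $\Gamma_j$. If a component $W$ has $n$ vertices and $E$ edges, then $E-n+1$ of these edges lie outside the tree. The total probability for this graph and these scales is therefore at most
\begin{equation}\label{eq:power}
C^tN^{-\gamma t}\prod_{1\leq j\leq\log_2N}\ \prod_{W\text{ component of }\Gamma_j}2^{\Omega(W)},\qquad \Omega(W)=(1-4\beta)E-n+1 .
\end{equation}
Put $d=\frac q2(1-4\beta)-1$ and $\vartheta=\gamma-\kappa=\max\{d,\ d+4\beta-\frac12,\ 0\}$. We claim that $\Omega(W)\leq n\vartheta$ if $n<t$, and that $\Omega(W)\leq n\vartheta+1$ if $n=t$.

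If $\beta\geq1/4$ or $n=1$, then $\Omega(W)\leq0$. Otherwise let $b=qn-2E\geq0$, so that
\[
\Omega(W)=nd+1-(1-4\beta)b/2 .
\]
This settles the case $n=t$. If $n<t$, the cut property gives $b\geq\min(q,4)$. When $b\geq4$,
\[
\Omega(W)\leq(n-2)d+2(d+4\beta-\tfrac12)\leq n\vartheta .
\]
In the remaining case $b=q=3$, and $\Omega(W)=(n-1)d\leq n\vartheta$. This proves the claim.

Thus~\eqref{eq:power} is at most $C^tN^{-\gamma t}N^{\vartheta t+1}=C^tN^{1-\kappa t}$. Summing over matchings and scales proves the lemma.
\end{proof}

Let $D=\lfloor N^{\varepsilon/(q+6)}\rfloor$ and $\rho=C(4D\log N)^{q/2}N^{-\kappa}$. For $t\leq4D$, the bound of Lemma~\ref{lem:count} is at most $N\rho^t$. Since $\max(K,N)\leq N^{\kappa-\varepsilon}$,
\begin{equation}\label{eq:small}
\max(K,N)\,D^3\rho\lesssim N^{-\varepsilon/2}\log^{q/2}N .
\end{equation}
In particular, $4m\rho\leq1/2$ for large $N$, where $m=2KD^3$.

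Let $P_j$ be the probability in~\eqref{eq:rare}. Condition on the $2m$ samples that define $\cS$. By the Cauchy--Schwarz inequality, $P_j^2$ is at most the probability that two independent $j$-tuples of new samples both satisfy the event. Subtracting the two identities eliminates $\lambda$. The result is a relation with coefficients $\pm1$ among all $2j$ new samples and at most $2D$ old ones. Split it into minimal relations, and discard those that contain no new sample.

The new samples can be partitioned in at most $(2j)^{2j}$ ways. For each block, there are at most $(4m)^n$ ways to add $n$ signed old samples. Different blocks use disjoint, hence independent, samples. A block of size $b$ thus contributes a factor of at most $\sum_n(4m)^nN\rho^{b+n}\leq(2N\rho)^b$. It follows that $P_j^2\leq(4jN\rho)^{2j}$.

So~\eqref{eq:rare} holds with $\eta=4DN\rho$. By~\eqref{eq:small}, for large $N$ we have $\eta\leq1/(100D^2)$ and $2\eta\leq N^{-\varepsilon/3}$. Theorem~\ref{thm:compare} completes the proof. \qed

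\subsection{Example}\label{sec:example}
For a white signal, $|\hx[j]|=1$, the exponent $q/2$ is attained by the polynomial estimators of Theorem~\ref{thm:lower} themselves. Use~\eqref{eq:backproject} with $\tilde u=0$ and batches of $\lceil C_0N^{q/2}/c_0\rceil$ rows. In Case 3, all entries of $P$ now equal $1/N$. With $b=s$, $N$ times the conjugate of~\eqref{eq:chain} is an unbiased estimate of $R(a-s,s)$ with variance $O(c_0)$. By~\eqref{eq:telescope}, a product $S(k)$ of $q-1$ independent such estimates is unbiased for $Z(k)/z_0^q$, again with variance $O(c_0)$. If $S'$ is an independent copy and $X$ is fresh, then
\[
S(k)\,\avg_{l\in\cI}X(l)\overline{S'(l)}
\]
is unbiased for $M_q(x)[k]$, with variance $O(c_0)$. This estimator is a polynomial of degree $O(\log N)$ and uses $O(c_0^{-1}N^{q/2}\log N)$ measurements.

\section{Future studies}\label{sec:future}
We have found a single exponent $\kappa$ above which random measurements of the spectrum of a power-law signal can be inverted in polynomial time, and below which, when $\kappa>1$, low-degree estimation from Gaussian measurements fails.

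Theorem~\ref{thm:lower} is unconditional, but it does not cover all polynomial-time algorithms. Lattice methods are known to beat low-degree bounds in some noiseless problems with discrete structure~\cite{ZSWB}. Also, apart from Section~\ref{sec:example}, we have not shown that our upper bound is attained by a low-degree polynomial. The lower bound assumes independent complex phases and Gaussian rows. We expect that structured rows do not help.

\begin{conj}[Structured measurements]
Theorem~\ref{thm:lower} remains true, possibly with smaller positive exponents in the degree and in the error term, when the rows of $A$ are spectra of independent complex Gaussian signals.
\end{conj}

The running time of our algorithm is a polynomial of high degree, and we have not tested it numerically. The class~\eqref{eq:class} also excludes signals with a few very small Fourier coefficients. It would be useful to relax this condition, to treat the conjugated trispectrum recorded by a two-photon detector~\cite{Xiong}, and to find the analogue of~\eqref{eq:kappa} for rotation invariants of three-dimensional structures.

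\appendix
\section{Standard tools from probability and multilinear algebra}\label{sec:appendix}

\paragraph{(A1) Medians.}
Take $n$ independent complex random variables with a common mean and variance at most $\sigma^2$, and take the medians of their real and imaginary parts. By the Chebyshev and Hoeffding inequalities, the result is within $3\sigma$ of the mean with probability at least $1-2e^{-n/8}$.

\paragraph{(A2) Multilinear forms.}
Let $\xi_1,\ldots,\xi_n$ be independent centered arrays with noise levels $\tau_i$. The covariance of their tensor product is the tensor product of their covariances. Hence $\E|\Gamma\cdot(\xi_1\otimes\cdots\otimes\xi_n)|^2\leq\|\Gamma\|^2\prod_i\tau_i^2$ for every tensor $\Gamma$. Multilinear forms in different subsets of the $\xi_i$ are orthogonal.

\paragraph{(A3) Gaussian polynomials~\cite{Janson}.}
Let $w$ be a centered circular complex Gaussian vector, possibly degenerate, and let $f$ be a polynomial in $w,\bar w$. Wick's formula states that
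\[
\E f=\exp\Big(\sum_{a,b}\E(w_a\bar w_b)\,\partial_{w_a}\partial_{\bar w_b}\Big)f\,\Big|_0 .
\]
If $w$ is standard, Parseval's identity for Hermite polynomials reads $\E|f|^2=\sum_n\|\E\nabla^nf\|^2/n!$, where $\nabla=(\partial_w,\partial_{\bar w})$. Hypercontractivity gives $\E|f|^4\leq9^{\deg f}(\E|f|^2)^2$.

\paragraph{(A4) Polar forms.}
If $\Phi$ is a polynomial of degree at most $m$, there is a unique symmetric function $\tilde\Phi(\xi_1,\ldots,\xi_m)$, affine in each argument, with $\tilde\Phi(\xi,\ldots,\xi)=\Phi(\xi)$. For any point $v$, Taylor's formula and uniqueness give
\[
\tilde\Phi(\xi_1,\ldots,\xi_m)=\sum_{j\geq0}\frac{(m-j)!}{m!}\sum_{t_1<\cdots<t_j}\nabla^j\Phi(v)\cdot\big((\xi_{t_1}-v)\otimes\cdots\otimes(\xi_{t_j}-v)\big).
\]

\paragraph{(A5) Matrix Chernoff bound~\cite{Tropp}.}
Let $S$ be a sum of independent positive semidefinite $N\times N$ matrices, each of operator norm at most $L$, and let $\mu=\lambda_{\min}(\E S)$. Then $\Pr\{\lambda_{\min}(S)\leq\mu/2\}\leq Ne^{-\mu/(8L)}$.

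\end{document}
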